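\documentclass{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Vc}{V_{\mathrm{co}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
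\numberwithin{equation}{section}

\begin{document}

\title[Controller-stopper games with unbounded controls]{Controller-stopper games with unbounded controls and controlled jumps: uniqueness, traps and the face-lift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayraktar and Li [Applied Mathematics and Optimization, 2019] characterized the values of the zero-sum and the cooperative controller-stopper games with controlled jumps of finite activity, assuming that comparison principles hold. We dispense with that assumption, and we allow square-integrable jumps of infinite activity and arbitrary growth in the control. Our coefficients are Lipschitz in the state and continuous in time, uniformly in the remaining variables, and the reward is bounded and uniformly continuous. Each value is then the unique bounded viscosity solution of its equation, when one of the two inequalities is tested along optimizing sequences. No local notion of solution has this property. For the usual relaxed solutions of the zero-sum equation, in models with bounded state dependence and tight jumps, we prove comparison whenever large controls cannot trap the state in a thin set. This condition is also necessary if the state has an uncontrolled jump component with full support. For the cooperative game we give a formula for the face-lift and show that the domain of the Hamiltonian does not determine it.
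\end{abstract}

\maketitle

\section{Introduction}

In a controller-stopper game one player steers a process and the other decides when it ends. The zero-sum version goes back to \cite{MS} in discrete time. It was solved for linear diffusions in \cite{KS}, for controlled drift in \cite{KZ08}, and for controlled and possibly degenerate volatility in \cite{BH}; see also \cite{CCP,NZ}. The recent papers \cite{Pe1,Pe2} treat degenerate path-dependent diffusions with a compact control set, and \cite{BDI} treats singular controls that carry a cost. For the cooperative version we refer to \cite{Kr80,KZ06} and, with jumps and a compact control set, to \cite{Ph}.

The work closest to ours is that of Bayraktar and Li \cite{BL}, where the jumps are controlled and the control set may be unbounded, so that the Hamiltonian may be infinite. Building on \cite{BS}, they enclose each value between a viscosity sub-solution and a viscosity super-solution of a relaxed Hamilton-Jacobi-Bellman (HJB) equation \cite[Theorems 4.1 and 6.1]{BL}. To identify the value they assume that an auxiliary function describes the domain of the Hamiltonian and that a comparison principle holds. To identify the \emph{face-lift}, that is, the limit of the cooperative value at the terminal time, they assume a second comparison principle. Comparison theorems for non-local equations such as those of \cite{BI,DFKN} concern finite Hamiltonians and do not supply these assumptions.

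In this paper we characterize both values without these assumptions. The jumps are square integrable and may have infinite activity, and the coefficients may grow arbitrarily in the control. We require the coefficients to be Lipschitz in the state and continuous in time, uniformly in the remaining variables, and the reward to be bounded and uniformly continuous. The uniformity in time and the uniform continuity of the reward are not stated in \cite{BL}; without either one the zero-sum value can be discontinuous (Example~\ref{ex:hyp}). Under these hypotheses we obtain three results.

First, the zero-sum value is continuous, with an explicit modulus, and it is the only bounded solution of its HJB equation when the super-solution inequality is tested along minimizing sequences (Theorem~\ref{thm:zs}). The Hamiltonian is not relaxed. A non-local test cannot be avoided, as Example~\ref{ex:local} shows.

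Second, we determine when the usual relaxed equation of the zero-sum game has a comparison principle (Theorem~\ref{thm:trap}). Here we also assume bounded state dependence and a tightness condition on the jumps, which is automatic for finite activity. The obstruction is a \emph{thin trap}: a closed set with holes of a fixed size within a fixed distance of every point, in which infinitely large controls can hold the state. If there is none, comparison holds for every reward. If there is one, and the state has an uncontrolled jump component with full support, comparison fails for some reward. The positive part is an effect of the stopper, who is nearly willing to stop within a bounded distance of every point. It has no counterpart in the cooperative game (Remark~\ref{rem:coop}).

Third, the cooperative value is the only bounded lower semi-continuous solution of its equation in the corresponding sequential sense. Its face-lift is the infimum of the smooth majorants of the reward on which the generators are uniformly bounded above (Theorem~\ref{thm:co}). Two models whose Hamiltonians have the same domain can have different face-lifts, and the value can jump before the terminal time (Examples~\ref{ex:liouville} and~\ref{ex:jump}).

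Several of our tools are borrowed. Testing along optimizing sequences is the definition of Feng and Kurtz \cite{FK}, also used in \cite{DFKN}. The description of a value by smooth sub-solutions goes back to \cite{FV}. Their construction by shaking and mollifying is due to Krylov \cite{Kr00}, and was adapted to adverse stopping in \cite{BMZ} and to target games in \cite{BN}; see \cite[Remark 3.2]{BdF} on the difficulty caused by singular Hamiltonians. We shake by means of a sup-convolution, in the spirit of \cite{Is95}. The point of our version is that its error involves only increments of the coefficients and never their size. We also use the bump argument of Perron's method \cite{Is87}, and our definition of a trap is modelled on the description of viable sets in \cite{BJ}.

Section~\ref{sec:setup} introduces the games and the notions of solution, and Section~\ref{sec:smooth} contains the smoothing result. Sections~\ref{sec:zs} and~\ref{sec:trap} concern the zero-sum game, and Section~\ref{sec:co} the cooperative one. The Appendix proves the one elementary half of dynamic programming that we use.

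\medskip
\noindent\textbf{Notation.} We write $\D=[0,T]\times\R^d$, and $z=(t,x)$ for its points. $B_r(x)$ is the open ball, and $|\cdot|$ is the Euclidean or Frobenius norm. $C_b^\infty$ denotes the smooth functions that are bounded together with each derivative. We set $\|\vp\|_2=\sup(|\vp|+|D\vp|+|D^2\vp|)$, where $D$ acts on $x$ only. USC and LSC stand for upper and lower semi-continuous. The constant $C$ may change from line to line.

\section{Setting up the Games}\label{sec:setup}

Let $W$ be an $n$-dimensional Brownian motion and let $\pi$ be an independent Poisson random measure on $\R_+\times E$ with intensity $ds\,m(de)$, where $m$ is $\sigma$-finite. Write $\tilde\pi$ for the compensated measure. Let $\mathbb F^t=(\Fc^t_s)_{s\ge t}$ be the augmented filtration generated by the increments of $W$ and $\pi$ after $t$, and let $\Tc_t$ be the set of its stopping times with values in $[t,T]$.

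The control set $U$ is any non-empty measurable space. The coefficients $\mu(t,x,u)\in\R^d$, $\sigma(t,x,u)\in\R^{d\times n}$ and $\beta(t,x,u,e)\in\R^d$ are measurable. We collect them in a triple $c=(\mu,\sigma,\beta)$ and put $\|c\|^2=|\mu|^2+|\sigma|^2+\int_E|\beta|^2dm$. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
There are $L\ge0$, a non-decreasing function $\omega$ with $\omega(0+)=0$, and a measurable function $\kappa:U\to[0,\infty)$ such that, for all arguments,
\[
\|c(t,x,u)-c(s,y,u)\|\le L|x-y|+\omega(|t-s|),\qquad \|c(t,0,u)\|\le\kappa(u).
\]
\end{assumption}

We extend $c$ to $t\in\R$ by its values at $0$ and $T$. Let $\Uc^t$ be the set of $\mathbb F^t$-predictable $U$-valued processes $\nu$ with $\E\int_t^T\kappa(\nu_s)^2ds<\infty$. For $\nu\in\Uc^t$, let $X=X^{t,x,\nu}$ solve
\[
dX_s=\mu(s,X_s,\nu_s)ds+\sigma(s,X_s,\nu_s)dW_s+\int_E\beta(s,X_{s-},\nu_s,e)\tilde\pi(ds,de),\qquad X_t=x.
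\]
We use two standard consequences of the inequalities of Doob and Gronwall, in which $C$ depends only on $L$ and $T$. If $X$ and $X'$ follow the same control after a time $\theta$, with coefficients $c$ and $c'$ that satisfy Assumption~\ref{as:main}, then
\begin{equation}\label{eq:couple}
\E\Big[\sup_{\theta\le s\le T}|X_s-X'_s|^2\,\Big|\,\Fc^t_\theta\Big]\le C\Big(|X_\theta-X'_\theta|^2+\sup_{[\theta,T]\times\R^d\times U}\|c-c'\|^2\Big).
\end{equation}
For a constant control $u$,
\begin{equation}\label{eq:short}
\E\sup_{t\le s\le t+h}|X^{t,x,u}_s-x|^2\le C(1+|x|+\kappa(u))^2h.
\end{equation}

Given a bounded continuous $g:\R^d\to\R$, the zero-sum value $V$ and the cooperative value $\Vc$ are defined by
\[
J(t,x,\nu)=\sup_{\rho\in\Tc_t}\E\, g(X^{t,x,\nu}_\rho),\qquad V(t,x)=\inf_{\nu\in\Uc^t}J(t,x,\nu),\qquad \Vc(t,x)=\sup_{\nu\in\Uc^t}J(t,x,\nu).
\]
When $g$ is uniformly continuous, $\varpi$ denotes a concave non-decreasing modulus of continuity for it.

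\begin{remark}
The games of \cite{BL} correspond to $m(E)<\infty$, $U\subset\R^d$ and $\kappa(u)=C(1+|u|)$. Their jumps are not compensated, so their drift is $\mu_X=\mu-\int_E\beta\,dm$.
\end{remark}

\subsection{The HJB operators and the notions of solution}
For a fixed triple $c$ let
\[
A_c\vp(x)=\mu\cdot D\vp(x)+\tfrac12\Tr[\sigma\sigma^\top D^2\vp(x)]+\int_E\big[\vp(x+\beta)-\vp(x)-\beta\cdot D\vp(x)\big]dm .
\]
Put $L^u_{t'}\vp(t,x)=A_{c(t',x,u)}[\vp(t,\cdot)](x)$. We drop the subscript when $t'=t$, and we set
\[
\Lc^u=\partial_t+L^u,\qquad H\vp=\sup_{u\in U}(-L^u\vp),\qquad F\vp=\inf_{u\in U}(-L^u\vp).
\]
Test functions $\vp$ belong to $C_b^\infty(\D)$, and all maxima and minima are global. For fixed $u$, the function $\Lc^u\vp$ is continuous and grows at most quadratically in $x$. By It\^o's formula, $\vp(s,X_s)-\int_t^s\Lc^{\nu_r}\vp(r,X_r)dr$ is a martingale. We shall often use the maximum principle: if $\vp$ has a maximum at $z$ and $t<T$, then $\Lc^u\vp(z)\le0$. The relaxed Hamiltonian is
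\[
H^*\vp(z)=\lim_{\eps\downarrow0}\ \sup\big\{H\psi(z'):\ |z'-z|\le\eps,\ \psi\in C_b^\infty(\D),\ \|\psi-\vp\|_2\le\eps\big\}.
\]
The equations of the two games are
\begin{align}
\min\{v-g,\,-\partial_tv+Hv\}&=0,\label{eq:Z}\\
\min\{v-g,\,-\partial_tv+Fv\}&=0.\label{eq:C}
\end{align}

\begin{definition}[Zero-sum equation]\label{def:Z}
Let $v,w:\D\to\R$ be bounded.
\begin{enumerate}
\item $w$ is a \emph{sub-solution} of \eqref{eq:Z} if it is USC, $w(T,\cdot)\le g$, and $(-\partial_t\vp+H\vp)(z)\le0$ whenever $w-\vp$ has a maximum at $z$ with $t<T$ and $w(z)>g(x)$.
\item $v$ is a \emph{relaxed super-solution} if it is LSC, $v\ge g$, and $(-\partial_t\vp+H^*\vp)(z)\ge0$ whenever $v-\vp$ has a minimum at $z$ with $t<T$.
\item $v$ is a \emph{sequential super-solution} if $v\ge g$ and, for every $\vp$ and $\eps>0$, there is $z$ with $(v-\vp)(z)<\inf(v-\vp)+\eps$ such that $t=T$ or $(-\partial_t\vp+H\vp)(z)\ge-\eps$.
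\end{enumerate}
\end{definition}

\begin{remark}\label{rem:notions}
An LSC sequential super-solution is a relaxed one. Indeed, if $v-\vp$ has a minimum at $z_0$, apply (3) to $\vp-\delta(1-e^{-|z-z_0|^2})$. The resulting points tend to $z_0$ as $\eps\to0$, and we then let $\delta\to0$.

The envelope in \cite{BL} perturbs the non-local argument only locally uniformly, so it is at least $H^*$. The two envelopes agree when $m$ is finite and $\beta$ is bounded, because the uncompensated jump term is then continuous for that convergence, uniformly in $u$.
\end{remark}

\begin{definition}[Cooperative equation]\label{def:C}
Let $v,w:\D\to\R$ be bounded.
\begin{enumerate}
\item $v$ is a \emph{super-solution} of \eqref{eq:C} if it is LSC, $v\ge g$, and $(-\partial_t\vp+F\vp)(z)\ge0$ whenever $v-\vp$ has a minimum at $z$ with $t<T$.
\item $w$ is a \emph{sequential sub-solution} if $w(T,\cdot)\le g$ and, for every $\vp$ and $\eps>0$, there is $z$ with $(w-\vp)(z)>\sup(w-\vp)-\eps$ such that $w(z)\le g(x)+\eps$ or $(-\partial_t\vp+F\vp)(z)\le\eps$.
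\end{enumerate}
\end{definition}

\section{Smoothing Uniformly in the Control}\label{sec:smooth}

In this section $w$ is a bounded USC function on $\R\times\R^d$. We say that $(\partial_t+A_c)w\ge0$ at a point if $(\partial_t+A_c)\vp\ge0$ there for every $\vp\in C_b^\infty(\R\times\R^d)$ such that $w-\vp$ has a maximum at that point. The first lemma is a familiar reformulation; compare \cite{BI}.

\begin{lemma}\label{lem:jet}
Suppose that $(\partial_t+A_c)w\ge0$ at $(s,y)$. Let $P$ be smooth near $(s,y)$, with $P\ge w$ there and $P(s,y)=w(s,y)$. Then, with derivatives taken at $(s,y)$,
\[
\partial_tP+\mu\cdot DP+\tfrac12\Tr[\sigma\sigma^\top D^2P]+\int_E\big[w(s,y+\beta)-w(s,y)-\beta\cdot DP\big]dm\ge0 .
\]
\end{lemma}

\begin{proof}
The integrand is at most $C|\beta|^2$, so the integral is well defined in $[-\infty,\infty)$. Take uniformly bounded $w_j\in C_b^\infty$ with $w_j\ge w$ and $w_j\to w$ pointwise. Take a smooth cut-off $0\le\zeta\le1$ that equals $1$ near $(s,y)$ and is supported within a small distance $r$ of it. Test with $\zeta P+(1-\zeta)w_j$, and let $j\to\infty$ by dominated convergence. Since $\zeta P+(1-\zeta)w\le P$ near $(s,y)$, we obtain the assertion with the integrand replaced by $C|\beta|^2$ on $\{|\beta|<r\}$. Let $r\to0$ and use monotone convergence.
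\end{proof}

\begin{proposition}\label{prop:smooth}
Let $\ell:\R^d\to[-\infty,\infty)$ and $T'\in\{T,\infty\}$. Suppose that $(\partial_t+A_{c(s,y,u)})w\ge0$ at $(s,y)$ for all $u\in U$, whenever $s<T'$ and $w(s,y)>\ell(y)$. Then for each $\eta\in(0,1)$ there is $\delta\in(0,\eta)$ with the following property. For each $a\in(0,\delta]$ there is $\phi\in C_b^\infty([-1,T+1]\times\R^d)$ such that:
\begin{enumerate}
\item[(i)] $w(t,x)-\eta\le\phi(t,x)\le\sup\{w(s,y):|s-t|<a,\ |y-x|<\eta\}$;
\item[(ii)] if $t\le T'-a$ and $\phi(t,x)>\eta+\sup_{B_\eta(x)}\ell$, then
\[
(\partial_t+L^u_{t'})\phi(t,x)\ge-\eta\qquad\text{for all }u\in U\text{ and }|t'-t|\le\delta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1 (construction).} Let $M=\sup|w|$ and $\Lambda=1+2L^2$. Choose $\eps>0$ with $16M\eps<\eta^2$, and put $k(s)=\eps^{-1}e^{\Lambda(T+3-s)}$ and $K=k(-3)$. Choose $\delta\in(0,\eta)$ so that
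\begin{equation}\label{eq:delta}
K\big(L\delta+\omega(2\delta)\big)^2\le\eta .
\end{equation}
Given $a$, choose $\vartheta>0$ with $16M\vartheta<a^2$. For $t\in[-2,T+2]$ define
\[
f(t,x)=\max_{s\in[-3,T+3],\ y\in\R^d}\Big\{w(s,y)-\frac{k(s)}2|x-y|^2-\frac{(t-s)^2}{2\vartheta}\Big\}.
\]
Then $w\le f\le M$, and every maximizer satisfies $|x-y|<\eta/2$ and $|t-s|<a/2$. Hence $f$ is Lipschitz. Moreover, $f+K|x|^2/2+t^2/(2\vartheta)$ is convex. Let $\phi=f*\varrho$, where $\varrho\ge0$ is a mollifier supported in a ball of radius $r<a/2$ with $2r\,\mathrm{Lip}(f)\le\eta$. This gives (i).

\textbf{Step 2 (an inequality for $f$).} By Alexandrov's theorem, $f$ has a second-order expansion at almost every point. Let $(t,x)$ be such a point, let $(s,y)$ be a maximizer for it, and write $k=k(s)$. Suppose that $(\partial_t+A_{c_1})w\ge0$ at $(s,y)$. We claim that, for every triple $c_0$,
\begin{equation}\label{eq:key}
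(\partial_t+A_{c_0})f(t,x)\ge\frac k2\Big[(\Lambda-1)|x-y|^2-\|c_1-c_0\|^2\Big].
\end{equation}

The expression in braces, as a function of $(t,x)$, touches $f$ from below. Therefore
\[
p:=Df(t,x)=k(y-x),\qquad\partial_tf(t,x)=(s-t)/\vartheta,\qquad D^2f(t,x)\ge-kI.
\]
For $\gamma>0$ put $\Gamma=D^2f(t,x)+\gamma I$ and $Q=k(kI+\Gamma)^{-1}$. Use the definition of $f(t,x+Qh)$ and then the expansion of $f$. For $(s',h)$ near $(s,0)$ we find that $w(s',y+h)$ is at most
\[
P(s',y+h):=f(t,x)+p\cdot Qh+\tfrac12 Qh\cdot\Gamma Qh+\frac{k(s')}2|y-x+h-Qh|^2+\frac{(t-s')^2}{2\vartheta},
\]
with equality at $(s,0)$. At $(s,y)$ we have $DP=p$ and $\partial_tP=\partial_tf(t,x)-\Lambda k|x-y|^2/2$. In addition,
\[
h\cdot D^2P\,h=Qh\cdot\Gamma Qh+k|h-Qh|^2=\min_{\xi\in\R^d}\{\xi\cdot\Gamma\xi+k|h-\xi|^2\}.
\]
Taking for $h$ and $\xi$ the corresponding columns of $\sigma_1$ and $\sigma_0$ gives
\[
\Tr[\sigma_1\sigma_1^\top D^2P]\le\Tr[\sigma_0\sigma_0^\top\Gamma]+k|\sigma_1-\sigma_0|^2 .
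\]
For the jumps, the definition of $f(t,x+\beta_0)$ gives, after expanding the square,
\[
w(s,y+\beta_1)-w(s,y)-p\cdot\beta_1\le f(t,x+\beta_0)-f(t,x)-p\cdot\beta_0+\tfrac k2|\beta_1-\beta_0|^2 .
\]
For the drift, $\mu_1\cdot p\le\mu_0\cdot p+\frac k2|x-y|^2+\frac k2|\mu_1-\mu_0|^2$. Insert these three bounds in Lemma~\ref{lem:jet} and let $\gamma\to0$. This proves \eqref{eq:key}.

\textbf{Step 3 (proof of (ii)).} Let $z_0=(t_0,x_0)$, $t'$ and $u$ be as in (ii), and set $c_0=c(t',x_0,u)$. Consider a point $z=(t,x)$ as in Step 2 with $|z-z_0|\le r$. Its maximizer satisfies $s<T'$ and
\[
w(s,y)\ge f(z)\ge\phi(z_0)-\eta>\ell(y).
\]
So \eqref{eq:key} applies with $c_1=c(s,y,u)$. By Assumption~\ref{as:main},
\[
\|c_1-c_0\|^2\le2L^2|x-y|^2+2\big(L\delta+\omega(2\delta)\big)^2,
\]
and \eqref{eq:delta} yields $(\partial_t+A_{c_0})f(z)\ge-\eta$. The operator $\partial_t+A_{c_0}$ has constant coefficients, and so
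\[
(\partial_t+A_{c_0})\phi(z_0)\ge\int\varrho(z_0-z)\,(\partial_t+A_{c_0})f(z)\,dz\ge-\eta .
\]
To justify the first inequality, note that first derivatives commute with the convolution because $f$ is Lipschitz. The distributional Hessian of a semi-convex function dominates its pointwise Hessian. The jump term commutes with the convolution by Tonelli's theorem, since its integrand is at least $-K|\beta_0|^2/2$.
\end{proof}

\begin{remark}\label{rem:extend}
To apply the proposition to a bounded USC function $w$ on $\D$, we give it the constant value $-\sup|w|-\sup|g|$ for $t\notin[0,T]$. The extension is USC. If $w$ is a sub-solution of \eqref{eq:Z}, the hypothesis holds with $\ell=g$ and $T'=\infty$, because $w(s,y)>g(y)$ forces $0\le s<T$. If $-w$ is a super-solution of \eqref{eq:C}, it holds with $\ell=-\infty$ and $T'=T$, the case $s<0$ being the maximum principle. In that case $w\le-g$ at all times.
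\end{remark}

\section{The Zero-sum Game}\label{sec:zs}

\begin{theorem}\label{thm:zs}
Let Assumption~\ref{as:main} hold and let $g$ be bounded and continuous. Then $V$ is the largest sub-solution of \eqref{eq:Z}, and it is a sequential super-solution.

Suppose that $g$ is also uniformly continuous. Then, for any $u\in U$ and $0\le t<t+h\le T$, and with $C$ depending only on $L$ and $T$,
\begin{gather}
|V(t,x)-V(t,y)|\le\varpi(C|x-y|),\qquad V(t+h,x)-V(t,x)\le\varpi(C\omega(h)),\label{eq:mod1}\\
V(t,x)-V(t+h,x)\le\varpi\big(C(1+|x|+\kappa(u))\sqrt h\big).\label{eq:mod2}
\end{gather}
Moreover, $w\le V\le v$ for every sub-solution $w$ and every sequential super-solution $v$. In particular, $V$ is the only function that is both.
\end{theorem}

\begin{proof}
\textbf{Step 1 (the USC envelope $V^*$ is a sub-solution).} A constant control and \eqref{eq:short} show that $V^*(T,\cdot)\le g$. Let $V^*-\vp$ have the maximum $0$ at $z_0$, with $t_0<T$ and $V^*(z_0)>g(x_0)$. Suppose that $\Lc^u\vp(z_0)<0$ for some $u$. Then $\Lc^u\vp\le-\gamma$ and $\vp-g\ge\gamma$ on a neighborhood $O$ of $z_0$, for some $\gamma>0$. Also $\vp\ge V\ge g$ everywhere.

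Take $z_j\to z_0$ with $V(z_j)\to V^*(z_0)$, and a small $h\in(0,1)$. Put $X=X^{t_j,x_j,u}$ and $\theta=t_j+h$. Let $\Omega'$ be the event that $(s,X_s)$ stays in $O$ on $[t_j,\theta]$. By \eqref{eq:short}, for large $j$,
\[
\E\Big[(1-\one_{\Omega'})\sup_{t_j\le s\le\theta}(1+|X_s|^2)\Big]\le Ch.
\]
Lemma~\ref{lem:dpp}(i) and It\^o's formula now give
\[
(V-\vp)(z_j)\le\sup_{\rho\le\theta}\E\Big[\int_{t_j}^\rho\Lc^u\vp(s,X_s)ds-(\vp-g)(\rho,X_\rho)\one_{\{\rho<\theta\}}\Big]\le-\gamma h+Ch^2,
\]
because the expression in brackets is at most $-\gamma h$ on $\Omega'$. Letting $j\to\infty$ gives a contradiction for small $h$.

\textbf{Step 2 (every sub-solution $w$ is below $V$).} For $\eta\in(0,1)$ let $\phi$ be given by Proposition~\ref{prop:smooth} and Remark~\ref{rem:extend}, with $a=\delta$. Put $g^\eta(x)=\eta+\sup_{B_\eta(x)}g$. Fix $(t,x)$ and $\nu\in\Uc^t$, and let
\[
\rho=\inf\{s\ge t:\phi(s,X_s)\le g^\eta(X_s)\}\wedge T.
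\]
By (i), (ii), It\^o's formula and the right-continuity of $X$,
\[
w(t,x)-\eta(1+T)\le\E\,\phi(\rho,X_\rho)\le J(t,x,\nu)+\E\sup_{s}(g^\eta-g)(X_s)+\E\big(\phi(T,X_T)-g(X_T)\big)^+ .
\]
Let $\eta\to0$. Each path of $X$ is bounded, and $\limsup\phi(T,y)\le w(T,y)\le g(y)$ by (i). So the last two terms vanish by bounded convergence, and $w\le V$. Taking $w=V^*$ shows that $V=V^*$ is the largest sub-solution.

\textbf{Step 3 ($V$ is a sequential super-solution).} Clearly $V\ge g$. If the test fails, there are $\eps>0$ and $\vp$ with $\inf(V-\vp)=0$ such that, on the set $\{V<\vp+\eps\}$, we have $t<T$ and $\Lc^u\vp>\eps$ for all $u$. By the maximum principle, $\max\{V,\vp+\eps\}$ is then a sub-solution. It exceeds $V$ somewhere, which contradicts Step 2.

\textbf{Step 4 (continuity).} From now on $g$ is uniformly continuous. The first bound in \eqref{eq:mod1} follows from \eqref{eq:couple} and Jensen's inequality. For the second, $V(\cdot+h,\cdot)$ is the value of the game with horizon $T-h$ and coefficients $c(\cdot+h,\cdot,\cdot)$, driven by the shifted noise. By Step 2 a value does not depend on which copy of the noise drives it. Extending the horizon to $T$ can only raise it. Changing the coefficients back to $c$ alters it by at most $\varpi(C\omega(h))$, by \eqref{eq:couple}. Finally, Lemma~\ref{lem:dpp}(i) with $\psi=V(t+h,\cdot)\ge g$ gives
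\[
V(t,x)\le\E\sup_{t\le s\le t+h}V(t+h,X_s^{t,x,u}).
\]
Together with \eqref{eq:short} and the first bound, this proves \eqref{eq:mod2}.

\textbf{Step 5 (comparison).} Apply Proposition~\ref{prop:smooth} to $w=V$, and define on $\D$
\[
\Phi(t,x)=\phi(t+a,x)-2\eta(T-t)-\eta-\varpi(\eta).
\]
Then
\begin{equation}\label{eq:Phi}
\Phi(T,\cdot)\le g,\qquad \Lc^u\Phi\ge\eta\ \text{ on }\{\Phi>g\}\text{ for all }u,\qquad\Phi\le V .
\end{equation}
The first property follows from (i), since the extension of $V$ is below $g$ after time $T$. The second is (ii) at time $t+a$ with $t'=t$. These two make $\Phi$ a sub-solution, which gives the third. By (i) and Step 4, $\Phi\to V$ pointwise on $\{t<T\}$ as $\eta\to0$.

Let $v$ be a sequential super-solution and suppose that $\inf(v-\Phi)<0$. Wherever $v-\Phi<0$ we have $\Phi>g$, hence $t<T$ and $-\partial_t\Phi+H\Phi\le-\eta$. This contradicts Definition~\ref{def:Z}(3) for small $\eps$. So $v\ge\Phi$, and $v\ge V$ for $t<T$. At time $T$ we have $v\ge g=V$.
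\end{proof}

\begin{example}[No local notion of solution suffices]\label{ex:local}
Let $d=2$, $U=\R$, $g(x)=\arctan x_2$, and
\[
dX^1_s=\nu_s\,ds,\qquad dX^2_s=f(X^1_s)\,ds,
\]
where $f\ge0$ is bounded and Lipschitz. The controller can reach any value of $x_1$ arbitrarily fast, so $V=\arctan(x_2+(T-t)\inf f)$. Now take $f\equiv1$, and let $w_\theta=\arctan(x_2+\theta(T-t))$ for $\theta\in[0,1]$. Given any point, we can lower $f$ to $\theta$ far away from it. Thus $w_\theta$ is the value of a game whose data agree with the given data near that point. Any notion of solution that holds for value functions, and that for models without jumps can be checked on small neighborhoods, therefore accepts every $w_\theta$. The same argument applies to $\Vc=\arctan(x_2+(T-t)\sup f)$, with $\theta\ge1$.
\end{example}

\begin{example}[The two uniformity hypotheses]\label{ex:hyp}
In Example~\ref{ex:local} take $T=2$ and $f=1\wedge|x_1|$, and replace $\nu_s$ by $(1-s)^+\nu_s$. The continuity in time is no longer uniform in $u$. We get $V=g$ for $t<1$, while $V(1,x)=\arctan(x_2+f(x_1))$.

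Alternatively, keep the original dynamics with $f\equiv1$, add a constant coordinate $X^3$, and take the continuous reward $g=(1-|x_1x_3|)^+(2+\arctan x_2)$. Then $V=g$ where $x_3\ne0$, while $V=2+\arctan(x_2+T-t)$ where $x_3=0$. In both cases $V$ is discontinuous.
\end{example}

\section{Comparison for the Relaxed Zero-sum Equation}\label{sec:trap}

We now turn to the comparison principle for relaxed super-solutions. Put
\[
A_u=A_{c(0,0,u)},\qquad N_u=\sup\{|A_u\chi(0)|:\chi\in C_b^\infty(\R^d),\ \|\chi\|_2\le1\}.
\]

\begin{assumption}\label{as:trap}
The state dependence is bounded and the jumps are tight, in the sense that
\[
\sup_{t,x,u}\|c(t,x,u)-c(0,0,u)\|<\infty,\qquad\lim_{R\to\infty}\ \limsup_{N_u\to\infty}\frac{m(|\beta(0,0,u,\cdot)|>R)}{N_u}=0 .
\]
\end{assumption}

The second condition is void if $N_u$ is bounded, and it holds whenever $m$ is finite. The effect of large controls is described by
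\[
\Gc\chi(x)=\liminf_{N_u\to\infty}\frac{A_u\chi(x)}{N_u},\qquad\chi\in C_b^\infty(\R^d),
\]
with $\Gc\chi=+\infty$ if $N_u$ is bounded.

\begin{definition}
A non-empty closed set $Z\subset\R^d$ is a \emph{trap} if $\Gc\chi(x)\le0$ whenever $\chi\in C_b^\infty(\R^d)$ attains its maximum over $Z$ at $x\in Z$. It is \emph{thin} if there are $r,R>0$ such that every ball of radius $R$ contains a point at distance at least $r$ from $Z$.
\end{definition}

\begin{lemma}\label{lem:freeze}
Under Assumption~\ref{as:trap}, $|L^u_t\chi(x)-A_u\chi(x)|\le C\|\chi\|_2(1+\sqrt{N_u})$ for all $t,x,u$ and $\chi$. In particular, $|L^u_t\chi|\le C\|\chi\|_2(1+N_u)$.
\end{lemma}

\begin{proof}
Write $c(0,0,u)=(\mu_0,\sigma_0,\beta_0)$. Applying $A_u$ to $1-e^{-|y|^2}$ at $0$ shows that $|\sigma_0|^2+\int(1\wedge|\beta_0|^2)dm\le CN_u$. The local parts of the two operators differ by at most $C\|\chi\|_2(1+|\sigma_0|)$. The gradient of the jump integrand with respect to $\beta$ is $D\chi(x+\beta)-D\chi(x)$, whose norm is at most $2\|\chi\|_2(1\wedge|\beta|)$. So the two integrands differ by at most
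\[
2\|\chi\|_2\big(1\wedge|\beta_0|+|\beta-\beta_0|\big)|\beta-\beta_0|.
\]
The Cauchy-Schwarz inequality completes the proof.
\end{proof}

The next lemma is where the presence of an adverse stopper is used.

\begin{lemma}\label{lem:dense}
Let Assumptions~\ref{as:main} and~\ref{as:trap} hold and let $g$ be bounded and uniformly continuous. For each $\gamma>0$ there are $r,R>0$ such that every ball of radius $R$ contains a point $p$ with $V\le g+\gamma$ on $[0,T]\times B_r(p)$.
\end{lemma}

\begin{proof}
Let $\bar V(x)=\sup_tV(t,x)$. A constant control has bounded coefficients. By Chebyshev's inequality there is therefore $R_0$ such that $\bar V(x)\le\max_{|y-x|\le R_0}g(y)+\gamma/4$ for all $x$. Take an integer $j>8\sup|g|/\gamma$ and let $R=(j+1)R_0$. Suppose that $\bar V\ge g+\gamma/2$ on all of $B_R(x_0)$. We could then choose $x_1,\dots,x_j$ successively, with $|x_{i+1}-x_i|\le R_0$ and $g(x_{i+1})\ge g(x_i)+\gamma/4$. This contradicts the choice of $j$. So $\bar V(p)<g(p)+\gamma/2$ for some $p\in B_R(x_0)$, and \eqref{eq:mod1} provides $r$.
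\end{proof}

\begin{theorem}\label{thm:trap}
Let Assumptions~\ref{as:main} and~\ref{as:trap} hold.
\begin{enumerate}
\item[(a)] Suppose that there is no thin trap. Then, for every bounded uniformly continuous $g$, each sub-solution of \eqref{eq:Z} lies below each relaxed super-solution, and $V$ is the only function that is both.
\item[(b)] Suppose that there is a set $E_0\subset E$ with $0<m(E_0)<\infty$ on which $\beta(t,x,u,e)=b(e)$ depends only on $e$, and that the image of $m|_{E_0}$ under $b$ has support $\R^d$. If $Z$ is a thin trap, then the comparison in (a) fails for $g=1\wedge\dist(\cdot,Z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (a thin set of almost minimal points).} By Theorem~\ref{thm:zs} and Remark~\ref{rem:notions}, $V$ is a relaxed super-solution. For (a) it is enough to show that $v\ge\Phi$ for every relaxed super-solution $v$ and every $\Phi$ as in \eqref{eq:Phi}. Suppose instead that $\inf(v-\Phi)=-2\gamma<0$. The function
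\[
\Theta(x)=2\gamma+\min_{0\le t\le T}(v-\Phi)(t,x)
\]
is LSC and has infimum $0$. Since $v-\Phi\ge g-V$, we have $\Theta\ge\gamma$ on the balls $B_r(p)$ of Lemma~\ref{lem:dense}.

Choose $x_j$ with $\Theta(x_j)\to0$ and put $\Theta_j=\Theta(x_j+\cdot)$. For each $k\in\mathbb Z^d$ there is $p_{k,j}\in B_R(k)$ with $\Theta_j\ge\gamma$ on $B_r(p_{k,j})$. After passing to a diagonal subsequence, $p_{k,j}\to p_k$ for every $k$. The closed set
\[
Z=\Big\{y:\ \liminf_{j\to\infty,\ y'\to y}\Theta_j(y')=0\Big\}
\]
contains $0$ and misses every $B_r(p_k)$. It is thin, so it is not a trap.

\textbf{Step 2 (a strict perturbation).} There are thus $\chi$ and $\bar x\in Z$ with $\chi\le\chi(\bar x)=0$ on $Z$ and $\Gc\chi(\bar x)>0$. We modify $\chi$ twice, keeping the last inequality. First we subtract a small multiple of $1-e^{-|y-\bar x|^2}$, so that $\chi<0$ on $Z\setminus\{\bar x\}$. Then we subtract $(1+\sup|\chi|)(1-\zeta)$, where $0\le\zeta\le1$ is smooth, compactly supported and equal to $1$ on a large ball about $\bar x$. By tightness, this changes $\Gc\chi(\bar x)$ as little as we wish. Now $\chi\le-1$ outside a compact set.

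We have $|A_u\chi(y)-A_u\chi(\bar x)|\le CN_u|y-\bar x|$. By Lemma~\ref{lem:freeze} there are then an open ball $B$ centered at $\bar x$ and constants $b_0,C_0>0$ such that
\begin{equation}\label{eq:strict}
L^u_t[\chi(\cdot-x_j)](x_j+y)\ge b_0N_u-C_0\qquad\text{for all }y\in B\text{ and all }t,u,j.
\end{equation}

\textbf{Step 3 (proof of (a)).} For small $\eps\in(0,1)$ the compact set $S=\{\chi\ge-\eps\}\setminus B$ misses $Z$. Hence there is $d_0>0$ with $\Theta_j\ge d_0$ on $S$ for all large $j$. Fix $\lambda>0$ with $\lambda\sup|\chi|\le\frac12\min\{d_0,\gamma\}$ and $\lambda C_0\le\eta/2$. For large $j$,
\[
\Theta_j-\lambda\chi\ge d_1:=\min\{d_0/2,\ \lambda\eps,\ \gamma\}\qquad\text{outside }B.
\]
Since $\bar x\in Z$ and $\chi(\bar x)=0$, we can fix such a $j$ with $\inf(\Theta_j-\lambda\chi)<d_1$. This infimum is attained at some $y\in B$, and $\Theta_j(y)<2\gamma$.

Put $\Psi=\Phi+\lambda\chi(\cdot-x_j)$. We have shown that $v-\Psi$ has a minimum at a point $z=(t,x_j+y)$ where $v(z)<\Phi(z)$. Hence $\Phi>g$ near $z$, and $t<T$. Let $|z'-z|\le\eps'$ and $\|\psi-\Psi\|_2\le\eps'$, with $\eps'$ small. By \eqref{eq:Phi}, \eqref{eq:strict} and Lemma~\ref{lem:freeze}, for all $u$,
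\[
\partial_t\Phi(z')+L^u\psi(z')\ge\eta+\lambda(b_0N_u-C_0)-C\eps'(1+N_u)\ge\eta/4 .
\]
Thus $(-\partial_t\Psi+H^*\Psi)(z)\le-\eta/4$, a contradiction.

\textbf{Step 4 (proof of (b)).} We claim that $v(t,x)=\one_{\R^d\setminus Z}(x)$ is a relaxed super-solution. It is LSC and $v\ge g$. Let $v-\vp$ have a minimum at $z$ with $t<T$. If $x\notin Z$, then $\vp$ has a maximum at $z$, and the maximum principle gives the required inequality.

If $x\in Z$, then $\vp(t,\cdot)$ attains its maximum over $Z$ at $x$. By the trap property and Lemma~\ref{lem:freeze}, there are $u_j$ with $N_{u_j}\to\infty$ and $L^{u_j}\vp(z)\le o(N_{u_j})$. Choose $\chi_j$ with $\|\chi_j\|_2\le1$ and $A_{u_j}\chi_j(x)\le-N_{u_j}/2$. For each $\eps>0$ we get $L^{u_j}(\vp+\eps\chi_j)(z)\to-\infty$. So $H^*\vp(z)=+\infty$, and the claim follows.

It remains to show that the sub-solution $V$ is positive for $t<T$. Since $Z$ is thin, for each $y$ there is $p\in B_R(0)$ with $g(y+\cdot)\ge1\wedge(r/2)$ on $B_{r/2}(p)$. By full support and compactness,
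\[
g_0:=\inf_y\frac1{m(E_0)}\int_{E_0}g(y+b(e))\,m(de)>0 .
\]
Let $\tau$ be the first time after $t$ at which $\pi$ has an atom with mark in $E_0$. This mark is independent of $(\tau,X_{\tau-})$. For every control, therefore, $\E\,g(X_{\tau\wedge T})\ge g_0\,\P(\tau\le T)$. So $V>0=v$ on $[0,T)\times Z$.
\end{proof}

Adding an independent uncontrolled jump component as in (b), of any intensity, changes $A_u$ by a fixed bounded operator and leaves $\Gc$ unchanged. The absence of thin traps is thus exactly the condition under which comparison holds and survives such perturbations.

\begin{corollary}\label{cor:cases}
Let Assumption~\ref{as:main} hold, and suppose that $\sup\|c(t,x,u)-c(0,0,u)\|<\infty$. The conclusion of Theorem~\ref{thm:trap}(a) holds in each of the following cases, where $\mu_X=\mu-\int\beta\,dm$.
\begin{enumerate}
\item $m$ is finite and $|\mu_X|+|\sigma|^2\le C(1+\min_{|\xi|=1}|\sigma^\top\xi|^2)$.
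\item $m$ is finite, $d=1$, $\sigma$ is bounded and $\mu_X$ is bounded below.
\item $\mu$ and $\sigma$ are bounded, $U=[0,\infty)$, $\beta=ue$, and $m(de)=\one_{\{|e|\le1\}}|e|^{-d-\alpha}de$ on $\R^d$ with $0<\alpha<2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $Z$ be non-empty, closed and thin. We show that it is not a trap. In the first two cases $N_u\le C(1+|\mu_X|+|\sigma|^2)$.

(1) Take $y\notin Z$ and a nearest point $x\in Z$. The function $\chi=e^{-\lambda|\cdot-y|^2}$ attains its maximum over $Z$ at $x$, and
\[
A_u\chi(x)\ge\chi(x)\big(2\lambda^2|\sigma^\top(x-y)|^2-\lambda|\sigma|^2-2\lambda|\mu_X||x-y|\big)-m(E).
\]
For large $\lambda$ this gives $\Gc\chi(x)>0$.

(2) There are $x\in Z$ and $\eps>0$ with $(x,x+\eps)\cap Z=\emptyset$. Take $\chi$ with $\chi(x)=0$, $\chi'(x)=1$ and $\chi\le0$ outside this interval. Then $A_u\chi(x)=\mu_X+O(1)$, so $\Gc\chi(x)>0$.

(3) The jumps have L\'evy measure $u^\alpha\one_{\{|y|\le u\}}|y|^{-d-\alpha}dy$. By its symmetry, $N_u$ is of order $u^\alpha$ for large $u$, and tightness follows. A non-zero $\chi\ge0$ with compact support in $\R^d\setminus Z$ has $\Gc\chi>0$ at every point of $Z$.
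\end{proof}

\begin{remark}\label{rem:coop}
There is no such result for the cooperative game when $N_u$ is unbounded. Define the lower envelope $F_*$ in the same way as $H^*$. The perturbation in Step 4 shows that $F_*\vp=-\infty$ wherever $\vp(t,\cdot)$ has a minimum. Every USC function of $t$ alone then passes the relaxed sub-solution test, however large it is away from $T$.
\end{remark}

\section{The Cooperative Game}\label{sec:co}

Define
\begin{equation}\label{eq:ghat}
\hat g(x)=\inf\Big\{\chi(x):\ \chi\in C_b^\infty(\R^d),\ \chi\ge g,\ \sup_{y\in\R^d,\,u\in U}L^u_T\chi(y)<\infty\Big\}.
\end{equation}

\begin{theorem}\label{thm:co}
Let Assumption~\ref{as:main} hold and let $g$ be bounded and continuous. Then $\Vc$ is the smallest super-solution of \eqref{eq:C}, and it is a sequential sub-solution. If $g$ is also uniformly continuous, then:
\begin{enumerate}
\item[(a)] $\Vc$ satisfies \eqref{eq:mod1}, and it is right-continuous with left limits in $t$;
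\item[(b)] every sequential sub-solution $w$ satisfies $w(t,x)\le\Vc(t-,x)$ for $t>0$, and $\Vc$ is the only super-solution that is a sequential sub-solution;
\item[(c)] $\Vc(T-,\cdot)=\hat g$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (the LSC envelope $(\Vc)_*$ is a super-solution).} It dominates $g$. Let $(\Vc)_*-\vp$ have the minimum $0$ at $z_0$, with $t_0<T$. Take $z_j\to z_0$ with $\Vc(z_j)\to\vp(z_0)$. For each $u$, Lemma~\ref{lem:dpp}(ii) gives
\[
(\Vc-\vp)(z_j)\ge\E\int_{t_j}^{t_j+h}\Lc^u\vp(s,X_s^{t_j,x_j,u})\,ds .
\]
Let $j\to\infty$, divide by $h$, and let $h\to0$. By \eqref{eq:short} we obtain $\Lc^u\vp(z_0)\le0$.

\textbf{Step 2 (every super-solution $v$ is above $\Vc$).} Apply Proposition~\ref{prop:smooth} to $-v$, as in Remark~\ref{rem:extend}, and put $\psi=-\phi$. Then $\psi\le v+\eta$ on $\D$. Moreover, for $-1\le t\le T-a$, $|t'-t|\le\delta$ and $u\in U$,
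\begin{equation}\label{eq:psi}
\psi(t,x)\ge g_\eta(x):=\inf_{B_\eta(x)}g,\qquad(\partial_t+L^u_{t'})\psi(t,x)\le\eta .
\end{equation}
Fix $t<T$, $\nu\in\Uc^t$ and $\rho\in\Tc_t$. For $\eta<T-t$, It\^o's formula gives
\[
\E\,g_\eta(X_{\rho\wedge(T-a)})\le v(t,x)+\eta(1+T).
\]
Almost surely $X$ does not jump at $T$. Letting $\eta\to0$ therefore yields $\E\,g(X_\rho)\le v(t,x)$. Hence $\Vc\le v$, and by Step 1 the function $\Vc=(\Vc)_*$ is the smallest super-solution.

\textbf{Step 3 ($\Vc$ is a sequential sub-solution).} Otherwise there are $\eps>0$ and $\vp$ with $\sup(\Vc-\vp)=0$ such that, on $\{\Vc>\vp-\eps\}$, we have $\Vc>g+\eps$ and $\Lc^u\vp<-\eps$ for all $u$. On this set $\vp-\eps\ge\Vc-\eps>g$. So $\min\{\Vc,\vp-\eps\}$ is a super-solution, which contradicts Step 2.

\textbf{Step 4 (proof of (a) and (b)).} The proof of \eqref{eq:mod1} applies to $\Vc$ without change. The second bound in \eqref{eq:mod1} implies that left limits exist. Together with lower semi-continuity it gives right-continuity.

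Take $\psi$ from Step 2 with $v=\Vc$, and define on $\D$
\[
\Psi(t,x)=\psi(t-a,x)+2\eta(T-t)+\varpi(\eta)+\eta .
\]
By \eqref{eq:psi}, $\Psi\ge g+\eta$ and $-\partial_t\Psi+F\Psi\ge\eta$ on $\D$. Let $w$ be a sequential sub-solution. If $\sup(w-\Psi)\ge0$, then Definition~\ref{def:C}(2) fails with $\eps=\eta/2$. Hence, for $t\ge a$,
\[
w(t,x)\le\Psi(t,x)\le\Vc(t-a,x)+2\eta(1+T)+\varpi(\eta).
\]
Letting $\eta\to0$ gives $w(t,x)\le\Vc(t-,x)$ for $t>0$. If $w$ is also a super-solution, then $w\ge\Vc$ and $w$ is LSC. For $t<T$ it follows from (a) that
\[
w(t,x)\le\liminf_{s\downarrow t}\Vc(s-,x)=\Vc(t,x).
\]
At time $T$ both functions equal $g$.

\textbf{Step 5 (proof of (c)).} With the same $\psi$, let $\chi=\psi(T-a,\cdot)+\varpi(\eta)$. By \eqref{eq:psi} with $t'=T$, we have $\chi\ge g$ and $L^u_T\chi\le\eta+\sup|\partial_t\psi|$ for all $u$. Thus
\[
\hat g\le\chi\le\Vc(T-a,\cdot)+\eta+\varpi(\eta),
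\]
and so $\hat g\le\Vc(T-,\cdot)$.

Conversely, let $\chi$ be as in \eqref{eq:ghat}, with $L^u_T\chi\le C_\chi$ and $C_\chi\ge0$. For the state $X'$ with the frozen coefficients $c(T,\cdot,\cdot)$, It\^o's formula gives $\E\,g(X'_\rho)\le\chi(x)+C_\chi(T-t)$. By \eqref{eq:couple},
\[
\Vc(t,x)\le\chi(x)+C_\chi(T-t)+\varpi(C\omega(T-t)).
\]
Let $t\uparrow T$ and take the infimum over $\chi$.
\end{proof}

\begin{corollary}
Under Assumption~\ref{as:main}, if $g$ is bounded and uniformly continuous and $m$ is finite, the face-lift depends only on $g$, $\mu_X(T,\cdot,\cdot)$ and $\sigma(T,\cdot,\cdot)$. The controlled jumps do not affect it, whatever their size.
\end{corollary}

\begin{proof}
The uncompensated jump term is bounded by $2m(E)\sup|\chi|$, so it plays no part in \eqref{eq:ghat}.
\end{proof}

\begin{example}[The domain of $F$ does not determine the face-lift]\label{ex:liouville}
Let $d\ge3$, $U=\R^d$, $1<q\le2$, and
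\[
dX_s=\nu_s\,ds+(1+|\nu_s|)^{q/2}\,dW_s .
\]
Let $g\ge0$ be continuous, non-zero and compactly supported. For every $q$, $F\vp$ is finite exactly where $\Delta\vp<0$, or $\Delta\vp=0$ and $D\vp=0$. A boundary equation built from this set, as in \cite{BS,BL}, does not see $q$. However,
\[
\hat g\equiv\max g\quad\text{if }q\le\tfrac d{d-1},\qquad\qquad\lim_{|x|\to\infty}\hat g(x)=0\quad\text{if }q>\tfrac d{d-1}.
\]

To prove this, note that $\chi\in C_b^\infty$ has $\sup_{y,u}L^u\chi<\infty$ if and only if
\begin{equation}\label{eq:liou}
-\Delta\chi\ge b|D\chi|^q\qquad\text{for some }b>0.
\end{equation}
Sufficiency is Young's inequality. For necessity, a bound $L^u\chi\le C$ with $C>0$ forces $\Delta\chi\le0$. Where $D\chi\ne0$, the choice $u=2C\,D\chi/|D\chi|^2$ gives $-\Delta\chi\ge2C|D\chi|^q(|D\chi|+2C)^{-q}$.

Let $q\le d/(d-1)$, so that $q'=q/(q-1)\ge d$. We use the test function argument of \cite{MP}. Let $\zeta$ be a cut-off that equals $1$ on $B_R(0)$, vanishes outside $B_{2R}(0)$ and has $|D\zeta|\le C/R$. Multiply \eqref{eq:liou} by $\zeta^{q'}$, integrate by parts and apply H\"older's inequality:
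\[
\int|D\chi|^q\zeta^{q'}\le CR^{d/q'-1}\Big(\int_{|x|\ge R}|D\chi|^q\zeta^{q'}\Big)^{1/q}.
\]
Letting $R\to\infty$ shows first that $\int|D\chi|^q$ is finite and then that it is zero. Only constants compete in \eqref{eq:ghat}.

Let $q>d/(d-1)$. Choose $\gamma$ with $\frac{2-q}{q-1}<\gamma<d-2$, and let $\chi=(1+|x|^2)^{-\gamma/2}$. Then
\[
-\Delta\chi\ge\gamma(d-2-\gamma)(1+|x|^2)^{-(\gamma+2)/2},\qquad|D\chi|\le\gamma(1+|x|^2)^{-(\gamma+1)/2}.
\]
Since $q(\gamma+1)>\gamma+2$, every positive multiple of $\chi$ satisfies \eqref{eq:liou}. A large multiple dominates $g$, and hence $\hat g$.
\end{example}

\begin{example}[A jump before the terminal time]\label{ex:jump}
Let $T>1$, $U=\{u\in\R^2:u_2\ge u_1^2\}$, $dX_s=\nu_sds$ and $g=1\wedge\dist(\cdot,U)$. Since $U$ is closed and convex, the set reachable from $0$ in time $s$ is $sU$. It lies in $U$ when $s\le1$. When $s>1$, it contains the points $(sr,sr^2)$, which are at distance at least $1$ from $U$ for large $r$. Hence $\Vc(t,0)=\one_{\{t<T-1\}}$. So \eqref{eq:mod2} has no analogue for $\Vc$, even when the coefficients depend only on $u$ and $g$ is Lipschitz.
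\end{example}

\appendix
\section{One Half of Dynamic Programming}

\begin{lemma}\label{lem:dpp}
Let Assumption~\ref{as:main} hold, and let $g$ and $\psi$ be bounded and continuous. Fix $t<\theta\le T$ and $u\in U$, and put $X=X^{t,x,u}$.
\begin{enumerate}
\item[(i)] If $\psi\ge V(\theta,\cdot)$, then
$V(t,x)\le\sup_{\rho\in\Tc_t,\,\rho\le\theta}\E\big[g(X_\rho)\one_{\{\rho<\theta\}}+\psi(X_\theta)\one_{\{\rho=\theta\}}\big]$.
\item[(ii)] If $\psi\le\Vc(\theta,\cdot)$, then $\Vc(t,x)\ge\E\,\psi(X_\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\eps>0$. For each $y$ choose $\nu^y\in\Uc^\theta$ with $J(\theta,y,\nu^y)\le\psi(y)+\eps$, and put $X^y=X^{\theta,y,\nu^y}$. Let $\tilde X^y$ follow the same control from $X_\theta$ at time $\theta$. The process $X^y$ is independent of $\Fc^t_\theta$ and has bounded paths, and $g$ is uniformly continuous on bounded sets. By \eqref{eq:couple} there is therefore an open ball $B^y$ about $y$ on which $|\psi-\psi(y)|\le\eps$, and such that
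\[
\E\Big[\sup_{\theta\le s\le T}|g(\tilde X^y_s)-g(X^y_s)|\,\Big|\,\Fc^t_\theta\Big]\le\eps\qquad\text{on }\{X_\theta\in B^y\}.
\]
Choose finitely many disjoint Borel sets $O_i\subset B^{y_i}$ with $\P(X_\theta\notin\bigcup_iO_i)\le\eps$. Let $\nu$ equal $\nu^{y_i}$ after $\theta$ on $\{X_\theta\in O_i\}$, and let it equal $u$ otherwise. Then $\nu\in\Uc^t$.

The Snell envelope of $g(X^{y_i})$ in $\mathbb F^\theta$ is a bounded right-continuous super-martingale that starts from $J(\theta,y_i,\nu^{y_i})$. It remains a super-martingale in $\mathbb F^t$, which adds only the independent $\sigma$-field $\Fc^t_\theta$. By optional sampling, for every $\rho\in\Tc_t$,
\[
\E\big[g(X^{t,x,\nu}_\rho)\,\big|\,\Fc^t_\theta\big]\le\psi(X_\theta)+3\eps\qquad\text{on }\{\rho\ge\theta,\ X_\theta\in O_i\}.
\]
So $J(t,x,\nu)$ exceeds the right-hand side of (i) by at most $C\eps$.

(ii) Choose $\nu^y\in\Uc^\theta$ and $\rho^y\in\Tc_\theta$ with $\E\,g(X^y_{\rho^y})\ge\psi(y)-\eps$, and construct $O_i$ and $\nu$ as above. Let $\rho=\rho^{y_i}$ on $\{X_\theta\in O_i\}$ and $\rho=\theta$ otherwise. By independence, $\E\,g(X^{t,x,\nu}_\rho)\ge\E\,\psi(X_\theta)-C\eps$.
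\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BdF} P. Bank and F. de Feo, \emph{Duality methods in stochastic optimal control}, arXiv:2602.17823.

\bibitem{BJ} M. Bardi and R. Jensen, \emph{A geometric characterization of viable sets for controlled degenerate diffusions}, Set-Valued Anal. \textbf{10} (2002).

\bibitem{BI} G. Barles and C. Imbert, \emph{Second-order elliptic integro-differential equations: viscosity solutions' theory revisited}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{25} (2008).

\bibitem{BH} E. Bayraktar and Y.-J. Huang, \emph{On the multidimensional controller-and-stopper games}, SIAM J. Control Optim. \textbf{51} (2013).

\bibitem{BL} E. Bayraktar and J. Li, \emph{On the controller-stopper problems with controlled jumps}, Appl. Math. Optim. \textbf{80} (2019); arXiv:1609.03954.

\bibitem{BS} E. Bayraktar and M. S\^irbu, \emph{Stochastic Perron's method for Hamilton-Jacobi-Bellman equations}, SIAM J. Control Optim. \textbf{51} (2013).

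\bibitem{BMZ} J. F. Bonnans, S. Maroso and H. Zidani, \emph{Error estimates for stochastic differential games: the adverse stopping case}, IMA J. Numer. Anal. \textbf{26} (2006).

\bibitem{BN} B. Bouchard and M. Nutz, \emph{Stochastic target games and dynamic programming via regularized viscosity solutions}, Math. Oper. Res. \textbf{41} (2016).

\bibitem{BDI} A. Bovo, T. De Angelis and E. Issoglio, \emph{Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games}, arXiv:2203.06247.

\bibitem{CCP} S. Choukroun, A. Cosso and H. Pham, \emph{Reflected BSDEs with nonpositive jumps, and controller-and-stopper games}, Stochastic Process. Appl. \textbf{125} (2015).

\bibitem{DFKN} S. Della Corte, F. Fuchs, R. C. Kraaij and M. Nendel, \emph{A comparison principle based on couplings of partial integro-differential operators}, arXiv:2410.19566.

\bibitem{FK} J. Feng and T. G. Kurtz, \emph{Large Deviations for Stochastic Processes}, American Mathematical Society, 2006.

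\bibitem{FV} W. H. Fleming and D. Vermes, \emph{Convex duality approach to the optimal control of diffusions}, SIAM J. Control Optim. \textbf{27} (1989).

\bibitem{Is87} H. Ishii, \emph{Perron's method for Hamilton-Jacobi equations}, Duke Math. J. \textbf{55} (1987).

\bibitem{Is95} H. Ishii, \emph{On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions}, Funkcial. Ekvac. \textbf{38} (1995).

\bibitem{KS} I. Karatzas and W. D. Sudderth, \emph{The controller-and-stopper game for a linear diffusion}, Ann. Probab. \textbf{29} (2001).

\bibitem{KZ06} I. Karatzas and I.-M. Zamfirescu, \emph{Martingale approach to stochastic control with discretionary stopping}, Appl. Math. Optim. \textbf{53} (2006).

\bibitem{KZ08} I. Karatzas and I.-M. Zamfirescu, \emph{Martingale approach to stochastic differential games of control and stopping}, Ann. Probab. \textbf{36} (2008).

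\bibitem{Kr80} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{Kr00} N. V. Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields \textbf{117} (2000).

\bibitem{MS} A. Maitra and W. Sudderth, \emph{The gambler and the stopper}, in Statistics, Probability and Game Theory, IMS Lecture Notes Monogr. Ser. \textbf{30}, 1996.

\bibitem{MP} E. Mitidieri and S. I. Pohozaev, \emph{A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities}, Proc. Steklov Inst. Math. \textbf{234} (2001).

\bibitem{NZ} M. Nutz and J. Zhang, \emph{Optimal stopping under adverse nonlinear expectation and related games}, Ann. Appl. Probab. \textbf{25} (2015).

\bibitem{Pe1} M. Perninge, \emph{A nonlinear Snell envelope representation for path-dependent controller-stopper games}, arXiv:2606.10494.

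\bibitem{Pe2} M. Perninge, \emph{Feedback stopping rules in path-dependent controller-stopper games}, arXiv:2607.22882.

\bibitem{Ph} H. Pham, \emph{Optimal stopping of controlled jump diffusion processes: a viscosity solution approach}, J. Math. Systems Estim. Control \textbf{8} (1998).

\end{thebibliography}}

\end{document}
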